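# Fluctuations and Universality of Spectral Methods in Mixed Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear and spectral estimators are the usual starting points for fitting a mixed generalized linear model. Zhang, Mondelli and Venkataramanan found the limit of their joint empirical distribution for a Gaussian design and two independent signals with unequal weights. We determine the fluctuations around this limit, for any fixed number of signals with arbitrary weights and correlations. The outlier eigenvalues, the overlaps and the empirical averages of test functions satisfy a joint central limit theorem at scale $n^{-1/2}$, with explicit covariance. Under a smoothness condition, the first-order limit holds for every design with independent standardized entries and bounded moments. The fluctuations are also universal if the third moments vanish, and this condition cannot be dropped. For two independent signals with mixing weight $\alpha_n\downarrow1/2$, the known deterministic limit persists exactly when $\sqrt n(\alpha_n-1/2)\to\infty$. Inside the window of width $n^{-1/2}$, the eigenvectors are rotated by a random angle whose law we compute.

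**Keywords.** Spectral estimator, mixed regression, central limit theorem, universality, random matrix theory.

**MSC codes.** 62E20, 62J12, 60B20.

## 1. Introduction

In a mixed generalized linear model (GLM), unit vectors $x_1^*,\dots,x_\ell^*\in\mathbb R^d$ are observed through
$$y_i=q(\langle a_i,x^*_{\upsilon_i}\rangle,\varepsilon_i),\qquad i\in[n].\tag{1.1}$$
The design $A=[a_1,\dots,a_n]^\top$ and the link $q$ are known. The noise $\varepsilon_i$ and the label $\upsilon_i\in[\ell]$ are hidden. Given preprocessing functions $\mathcal L$ and $\mathcal T$, one forms
$$\hat x^{\rm lin}=\frac1n\sum_{i=1}^n\mathcal L(y_i)a_i,\qquad D=\frac1n\sum_{i=1}^n\mathcal T(y_i)a_ia_i^\top.\tag{1.2}$$
The vector $\hat x^{\rm lin}$ is the linear estimator, and the leading eigenvectors $v_1(D),v_2(D),\dots$ are the spectral estimators.

The master theorem of Zhang, Mondelli and Venkataramanan [1] describes these estimators as $n/d\to\delta$. It assumes a Gaussian design and two independent uniform signals with fixed weights $\alpha>1-\alpha$. Above the spectral threshold, it shows that the joint empirical distribution of a signal, the linear estimator and the corresponding eigenvector has an explicit Gaussian limit.

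This is a law of large numbers, and it gives neither the size nor the distribution of the error. Lu and Li [2, Section V] proposed the study of such fluctuations already for one signal. Non-Gaussian designs are left open in [1], and at $\alpha=1/2$ only the span of the two eigenvectors is described. We address three questions.

> *How do the estimators fluctuate around their limits?*
>
> *How much of the answer depends on Gaussianity of the design?*
>
> *What do the individual eigenvectors estimate when the mixture is nearly balanced?*

### 1.1. Main contributions

- Theorem 3.1 is a second-order master theorem. It gives a joint central limit theorem (CLT) for the outlier eigenvalues, the overlaps, and empirical averages involving all the estimators at once. The signals may be correlated and the weights may coincide. For Gaussian designs, $q$, $\mathcal L$ and $\mathcal T$ need not be continuous. To our knowledge, the CLT is new even for a single signal.

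- For smooth models, the same theorem covers designs with independent non-Gaussian entries. The limit of [1] holds with error $n^{-1/2+\epsilon}$. The entire fluctuation law is unchanged if the third moments vanish, as they do for Rademacher or uniform entries. Remark 3.3 shows that this can fail otherwise.

- Theorem 3.5 gives the limit law of the individual eigenvectors when outliers collide. Corollary 3.6 shows that the conclusion of [1] extends to $\alpha=\alpha_n$ exactly when $\sqrt n(\alpha_n-1/2)\to\infty$. It also gives the random limit that takes its place in the critical window.

**Proof techniques.** The proof in [1] approximates an eigenvector by message passing iterates, sending first $n$ and then the number of iterations to infinity. This loses the scale $n^{-1/2}$. We work with the resolvent instead. All overlaps are contour integrals of one matrix function of fixed size, whose CLT follows from Gaussian integration by parts. Rotational invariance then gives the empirical distribution, and an entrywise comparison removes Gaussianity. In that comparison, changing a design entry also changes a response.

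### 1.2. Related work

For one signal, the limiting eigenvalues and overlaps were found in [2, 3], and the joint law with the linear estimator in [4]. Kovačević, Zhang and Mondelli [5] obtained eigenvalues and overlaps for Gaussian multi-index models, which include mixtures with correlated signals. Matrix-valued preprocessing is treated in [6, 7], and correlated or orthogonally invariant designs in [8, 9]. These are all first-order results.

Fluctuations of outliers are well studied for spiked covariance matrices [10, 11, 12]. Colliding outliers are described by a small random matrix in [11] and, for deformed Wigner matrices, in [13]. CLTs for bilinear forms of the resolvent appear in [14, 15]. The second term of our covariance (3.5) has the form found by Yang [15] for deterministic positive weights. In $D$, the weights may have either sign, and the outliers come from their dependence on the design. Entrywise universality is known for spiked Wigner models [16] and for first-order iterative methods [17].

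Several of our tools are borrowed. The Schur complement reduction follows [2, 3, 5, 7]. The differential equation for the characteristic function is the method of [18]. The edge bound uses Gordon's inequality [19]; see [20] for a Gaussian comparison approach to spectral methods. The use of rotational invariance for empirical distributions is suggested in [4]. Our comparison is of Lindeberg type [21], with the interpolation and self-improving estimates of Knowles and Yin [22]. Delocalization is proved by leaving one out, as in [23].

## 2. Preliminaries

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. We write $\xi\prec\zeta$ if $|\xi|\le n^\epsilon\zeta$ w.o.p. for every $\epsilon>0$. Convergence in law is written $\Rightarrow$. Index sets as subscripts denote submatrices, and $U_I$ consists of the columns of $U$ indexed by $I$.

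A function $\Psi$ is in ${\rm PL}(k)$ if $|\Psi(u)-\Psi(v)|\le C(1+\|u\|+\|v\|)^{k-1}\|u-v\|$. We call it *smooth* if it is $C^4$ and its derivatives up to order four grow at most polynomially.

**Model.** In (1.1), the labels are i.i.d. with $\mathbb P(\upsilon_i=k)=\alpha_{k,n}$, and the noise variables are i.i.d. with a fixed law. Labels, noise and design are independent. The signals are deterministic; random signals are handled by conditioning. We assume the following.

**(A1)** $\delta_n:=n/d\to\delta\in(0,\infty)$, and $\alpha_{k,n}\to\alpha_k$ for $k\in[\ell]$, with $\ell$ fixed.

**(A2)** $x_k^*=Uc_{k,n}$, where $U\in\mathbb R^{d\times p}$ has orthonormal columns, $p$ is fixed, and the unit vectors $c_{k,n}$ converge to $c_k$. Moreover,
$$M_n:=\sum_k\alpha_{k,n}c_{k,n}c_{k,n}^\top\ \longrightarrow\ M={\rm diag}(\omega_1,\dots,\omega_p),\qquad\omega_1\ge\dots\ge\omega_p,$$
and $(M_n)_{rs}=0$ whenever $\omega_r\ne\omega_s$.

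**(A3)** The empirical distribution of the vectors $X_j:=\sqrt d\,U^\top e_j$, $j\in[d]$, converges weakly to the law of some $X\in\mathbb R^p$. Each of its moments stays bounded.

The diagonal structure in (A2) is only a choice of basis. Once $M$ is diagonal, the condition on $M_n$ is obtained by multiplying $U$ by an orthogonal matrix tending to the identity. Independent uniform signals satisfy (A2) and (A3) almost surely, with $X\sim\mathcal N(0,I_p)$.

Let $g\sim\mathcal N(0,I_p)$, $\upsilon\sim(\alpha_k)$ and $\varepsilon$ be independent, and put
$$G=\langle c_\upsilon,g\rangle,\qquad Y=q(G,\varepsilon),\qquad Z=\mathcal T(Y),\qquad L=\mathcal L(Y).$$
The law of $(G,Y)$ does not depend on the weights or the signals.

**Linear and spectral estimators.** The functions $q,\mathcal L,\mathcal T$ are measurable and satisfy:

**(A4)** $\mathcal T$ is bounded, $\tau:=\operatorname{ess\,sup}Z>0$, and $0<\mathbb EL^4<\infty$.

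**Design.** We assume one of two conditions.

**(G)** The entries of $A$ are i.i.d. $\mathcal N(0,1)$.

**(U)** The entries of $A$ are independent, with mean $0$, variance $1$ and $\sup_{n,i,j}\mathbb E|a_{ij}|^k<\infty$ for every $k$. The maps $u\mapsto\mathcal T(q(u,\varepsilon))$ and $u\mapsto\mathcal L(q(u,\varepsilon))$ are $C^4$. They and their first four derivatives are bounded by $c(\varepsilon)(1+|u|)^{k_0}$, where $c(\varepsilon)$ has all moments.

For example, (U) covers mixed linear regression with Gaussian noise, the optimal preprocessing functions of [1], and a Rademacher design.

## 3. Main results

For $\lambda>\tau$, let
$$F_\lambda=\frac Z{\lambda-Z},\qquad\psi(\lambda)=\lambda\Big(\frac1\delta+\mathbb EF_\lambda\Big).$$
The derivative $\psi'(\lambda)=1/\delta-\mathbb EF_\lambda^2$ is increasing. Put $\bar\lambda=\inf\{\lambda>\tau:\psi'(\lambda)>0\}$ and $w_+=\psi(\bar\lambda+)$. Let $\lambda(\cdot):(w_+,\infty)\to(\bar\lambda,\infty)$ be the inverse of $\psi$.

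We call $\omega\in(0,1]$ *supercritical* if the equation
$$\delta\,\omega\,\mathbb E[F_\lambda(G^2-1)]=1$$
has a solution $\lambda_*(\omega)>\bar\lambda$. The solution is then unique (Lemma A.1). With $F=F_{\lambda_*(\omega)}$, set
$$w_*(\omega)=\psi(\lambda_*(\omega)),\qquad\rho(\omega)=\Big(\frac{1/\delta-\mathbb EF^2}{1/\delta+\omega\mathbb E[F^2(G^2-1)]}\Big)^{1/2},\qquad\beta(\omega)=\mathbb E[GL(1+F)].\tag{3.1}$$
The supercritical eigenvalues of $M$ are $\omega_1,\dots,\omega_m$ for some $m$. Partition $[m]$ into *clusters*: maximal sets $I$ on which $\omega_r$ has a common value $\omega_I$.

**The estimators.** Let $\Pi_I$ be the projector onto ${\rm span}\{v_r(D):r\in I\}$. Define
$$V_I=\Pi_IU_I(U_I^\top\Pi_IU_I)^{-1/2},\qquad V=\big[\hat x^{\rm lin}/\|\hat x^{\rm lin}\|,\ (V_I)_I\big]\in\mathbb R^{d\times(m+1)}.\tag{3.2}$$
The columns of $V$ are indexed by $0,\dots,m$. If $I=\{r\}$, then $V_I=\pm v_r(D)$, with the sign that makes the overlap with $Ue_r$ positive. In general, $V_I$ is the orthonormal basis of the eigenspace closest to $U_I$. We track
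$$\hat P=U^\top V,\qquad\hat Q=V^\top V,\qquad\hat C=\hat Q-\hat P^\top\hat P,\qquad\hat\Lambda_I=V_I^\top DV_I.$$
The eigenvalues of $\hat\Lambda_I$ are $\lambda_r(D)$, $r\in I$.

**First-order predictions.** Let $\bar c=\sum_k\alpha_kc_k$, $b=\mathbb E[GL]\,\bar c$ and $\nu=(\|b\|^2+\mathbb EL^2/\delta)^{1/2}$. Define
$$P_{[p]0}=\frac b\nu,\qquad P_{II}=\rho(M_{II}),\qquad Q_{I0}=Q_{0I}^\top=\frac{\rho(M_{II})\beta(M_{II})\bar c_I}\nu,\qquad\Lambda_I=w_*(M_{II}).\tag{3.3}$$
The diagonal entries of $Q$ are $1$, and all remaining entries of $P$ and $Q$ are $0$. The matrix $C=Q-P^\top P$ is positive definite (Lemma A.1). A subscript $n$, as in $P_n,C_n,\Lambda_{I,n}$, means that the same formula is evaluated at $(\delta_n,\alpha_{k,n},c_{k,n})$.

Put $X_j^*=(\sqrt d\,x^*_{k,j})_{k\in[\ell]}$ and $X^*=(\langle c_k,X\rangle)_{k\in[\ell]}$. For a test function $\Psi:\mathbb R^\ell\times\mathbb R^{m+1}\to\mathbb R$, let
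$$\hat\Psi=\frac1d\sum_{j=1}^d\Psi(X_j^*,\sqrt d\,V^\top e_j),\qquad\Phi_n(P,C)=\frac1d\sum_{j=1}^d\mathbb E\,\Psi(X_j^*,P^\top X_j+W),$$
and $\Phi(P,C)=\mathbb E\,\Psi(X^*,P^\top X+W)$. Here $W\sim\mathcal N(0,C)$ is independent of $X$. We write $d\Phi$ for the differential of $\Phi$ at the point $(P,C)$ given by (3.3).

**The fluctuation process.** Let $h=(L,Zg)\in\mathbb R^{p+1}$, with coordinates $0,\dots,p$. For $\lambda=\lambda(w)$ and $\tilde\lambda=\lambda(\tilde w)$, define
$$\kappa(\lambda)=\begin{pmatrix}0&Lg^\top\\Lg&Zgg^\top\end{pmatrix}+\frac{hh^\top}{\lambda-Z},\qquad K(w)=\mathbb E\kappa(\lambda),\qquad\Gamma(w,\tilde w)=\mathbb E\frac{hh^\top}{(\lambda-Z)(\tilde\lambda-Z)},\tag{3.4}$$
and $\iota(w)=\kappa(\lambda)-\lambda F_\lambda K'(w)$. Let $\Xi(w)$, $w>w_+$, be the centered Gaussian process of symmetric matrices with
$$\mathbb E\,\Xi_{rs}(w)\Xi_{uv}(\tilde w)={\rm Cov}\big(\iota_{rs}(w),\iota_{uv}(\tilde w)\big)+\lambda\tilde\lambda\,\frac{\lambda-\tilde\lambda}{w-\tilde w}\big(\Gamma_{ru}\Gamma_{sv}+\Gamma_{rv}\Gamma_{su}\big)(w,\tilde w).\tag{3.5}$$
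At $w=\tilde w$, the quotient is $1/\psi'(\lambda)$. Proposition A.4 shows that each term is a covariance. Both are analytic near $(w_+,\infty]$, so the derivatives and limits below exist in $L^2$.

For a cluster $I$, write $\rho=\rho(\omega_I)$ and $\lambda=\lambda_*(\omega_I)$, and evaluate $K$ and $\Xi$ at $w_*(\omega_I)$. Set
$$\begin{aligned}\dot\Lambda_I&=\rho^2\,\Xi_{II},&\dot P_{II}&=\tfrac12\rho^3\big(\Xi'_{II}+K''_{II}\dot\Lambda_I\big),\\\dot P_{sI}&=\frac{\delta\rho\,\Xi_{sI}}{\lambda(1-\omega_s/\omega_I)}\quad(s\in[p]\setminus I),\qquad&\dot\eta_I&=\rho\big(\Xi_{0I}+K'_{0I}\dot\Lambda_I\big)+K_{0[p]}\dot P_{[p]I}.\end{aligned}\tag{3.6}$$
For the linear estimator, let $\dot b=\Xi_{[p]0}(\infty)$ and $\dot\nu=\big(2b^\top\dot b+\lim_{w\to\infty}w\,\Xi_{00}(w)\big)/(2\nu)$. Set
$$\dot P_{[p]0}=\frac{\dot b-\dot\nu P_{[p]0}}\nu,\qquad\dot Q_{0I}=\dot Q_{I0}^\top=\frac{\dot\eta_I-\dot\nu Q_{0I}}\nu,\qquad\dot C=\dot Q-\dot P^\top P-P^\top\dot P,\tag{3.7}$$
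where the other entries of $\dot Q$ are $0$.

**Theorem 3.1 (Second-order master theorem).** *Let (A1)–(A4) hold. Assume either (G) with $\Psi\in{\rm PL}(k)$ for some $k$, or (U) with $\Psi$ smooth.*

*(i) If $L$ has all moments, which is automatic under (U), then*
$$\|\hat P-P_n\|+\|\hat C-C_n\|+\sum_I\|\hat\Lambda_I-\Lambda_{I,n}\|+|\hat\Psi-\Phi_n(P_n,C_n)|\prec n^{-1/2}.$$
*In particular, the empirical distribution of $(X_j^*,\sqrt d\,V^\top e_j)_{j\le d}$ converges almost surely, in every Wasserstein distance of finite order, to the law of $(X^*,P^\top X+W)$.*

*(ii) If $\mathbb Ea_{ij}^3=0$ for all $i,j$, which is automatic under (G), then jointly*
$$\begin{aligned}\sqrt n\,\big(\hat P-P_n,\ \hat C-C_n,\ (\hat\Lambda_I-\Lambda_{I,n})_I\big)&\Rightarrow\big(\dot P,\ \dot C,\ (\dot\Lambda_I)_I\big),\\\sqrt n\,\big(\hat\Psi-\Phi_n(P_n,C_n)\big)&\Rightarrow d\Phi(\dot P,\dot C)+\sqrt\delta\,\sigma_\Psi N.\end{aligned}$$
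*Here $N\sim\mathcal N(0,1)$ is independent of $\Xi$, and*
$$\sigma_\Psi^2=\mathbb E\,{\rm Var}\big(\Psi(X^*,P^\top X+W)-d\Phi(XW^\top,WW^\top)\ \big|\ X\big).$$

Joint convergence for several test functions follows by linearity in $\Psi$. Section 4 outlines the proof, and Appendices A–C give it in full.

**Remark 3.2 (Relation to the first-order theorem).** For two independent uniform signals and $\alpha>1/2$, we have $c_k=e_k$ and $M={\rm diag}(\alpha,1-\alpha)$. The clusters are singletons, and (3.3) gives the parameters of [1]. Correlated signals obey the same formulas, with the weights replaced by the eigenvalues of $\sum_k\alpha_kx_k^*x_k^{*\top}$. Our only additional assumption concerns the moments of $L$. The fourth moment is needed for (3.5) to be finite.

**Remark 3.3 (Third moments matter).** Let the entries of $A$ be i.i.d. with third moment $\mu_3$. Take $\mathcal L\equiv1$ and $\Psi(x,v)=v_0^3$, so that $\Phi_n(P_n,C_n)=0$. The variables $\xi_j=n^{-1/2}\sum_ia_{ij}$ are i.i.d., with $\mathbb E\xi_j^3=\mu_3/\sqrt n$, $\mathbb E\xi_j^6\to15$ and bounded moments. By Lyapunov's CLT,
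$$\sqrt n\,\hat\Psi=\frac{\sqrt n\,d^{-1}\sum_j\xi_j^3}{(d^{-1}\sum_j\xi_j^2)^{3/2}}\Rightarrow\mathcal N(\mu_3,15\delta).$$
So part (ii) fails in general when $\mu_3\ne0$. In contrast, fourth moments never affect the limit.

### 3.1. Simple outliers

**Corollary 3.4 (Variance of an outlier).** *In the setting of Theorem 3.1(ii), let $\{r\}$ be a cluster, and evaluate $\lambda_*,F,\rho$ at $\omega_r$. Then $\sqrt n(\lambda_r(D)-\Lambda_{\{r\},n})$ converges to a centered Gaussian with variance*
$$\lambda_*^2\Big\{{\rm Var}\big(F\,(\rho^2g_r^2+1-\rho^2)\big)+2(1-\rho^2)^2\big(1/\delta-\mathbb EF^2\big)\Big\}.$$

This variance is positive, so the exponent in Theorem 3.1(i) is optimal.

### 3.2. Colliding outliers

**Theorem 3.5 (Eigenvectors within a cluster).** *In the setting of Theorem 3.1(ii), suppose that $\sqrt n$ times the traceless part of $(M_n)_{II}$ converges to $\Theta$. Then $[v_r(D)]_{r\in I}=V_I\hat O$ with $\hat O$ orthogonal. Up to the signs of its columns, $\hat O$ converges in law to the matrix of ordered eigenvectors of*
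$$\Xi_{II}(w_*(\omega_I))+\frac{\lambda_*(\omega_I)}{\delta\,\omega_I}\,\Theta.\tag{3.8}$$
*The convergence is joint with that in Theorem 3.1(ii).*

**Corollary 3.6 (The balanced window).** *Let $x_1^*,x_2^*$ be independent and uniform on the sphere, with weights $\alpha_n$ and $1-\alpha_n$. Suppose that $\alpha_n\to1/2$ and $\sqrt n(\alpha_n-1/2)\to\gamma\in[0,\infty]$. Assume (A1), (A4), and either (G) or (U) with vanishing third moments. Let $1/2$ be supercritical, evaluate $F$ and $\rho$ there, and put*
$$\sigma_0^2=\frac{\mathbb E[F^2(G^2+1)]^2}{4(1/\delta-\mathbb EF^2)},\qquad\sigma_1^2=\sigma_0^2+\frac{\mathbb E[F^2(G^4-2G^2+3)]}4,\qquad\sigma_2^2=\sigma_0^2+\mathbb E[F^2G^2]+\frac1\delta.$$
*Choose the sign of $v_1(D)$ so that $\langle v_1(D),x_1^*\rangle\ge0$. Then*
$$\big(\langle v_1(D),x_1^*\rangle,\langle v_1(D),x_2^*\rangle\big)\Rightarrow\rho\,(\cos\vartheta,\sin\vartheta),\qquad\vartheta=\tfrac12\arg\Big(\frac{2\gamma}\delta+\sigma_1N_1+{\rm i}\,\sigma_2N_2\Big).$$
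*Here $N_1,N_2$ are independent standard Gaussians, $\arg$ takes values in $(-\pi,\pi]$, and $\vartheta=0$ if $\gamma=\infty$. In the case $\gamma=\infty$, we also have $\|[v_1(D),v_2(D)]-V_{\{1,2\}}\|\to0$ in probability, for suitable signs.*

Thus the joint law of [1] remains valid, in probability, when $\gamma=\infty$. For every finite $\gamma$, the limiting overlap with $x_1^*$ is random and almost surely smaller than $\rho$. Even at $\gamma=0$, the angle is uniform only if $\sigma_1=\sigma_2$, that is, if $\mathbb E[F^2(G^4-6G^2+3)]=4/\delta$. The results of Sections 3.1 and 3.2 are proved in Appendix D.

## 4. Proof outline

**Eigenvalues and overlaps via the resolvent.** Complete $U$ to an orthogonal matrix $[U,U_\perp]$. Put
$$z_i=\mathcal T(y_i),\qquad T={\rm diag}(z_i),\qquad B=AU_\perp/\sqrt n.$$
Let $H\in\mathbb R^{n\times(p+1)}$ have rows $n^{-1/2}(\mathcal L(y_i),z_ia_i^\top U)$. Define
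$$R(w)=(w-D)^{-1},\qquad R_\perp(w)=(w-B^\top TB)^{-1},\qquad\mathcal G(w)=BR_\perp(w)B^\top,$$
and, with $\hat b=U^\top\hat x^{\rm lin}$,
$$\hat K(w)=\begin{pmatrix}0&\hat b^\top\\\hat b&U^\top DU\end{pmatrix}+H^\top\mathcal G(w)H.$$
Since $U_\perp^\top[\hat x^{\rm lin},DU]=B^\top H$, block inversion gives
$$U^\top RU=(w-\hat K_{[p][p]})^{-1},\qquad(\hat x^{\rm lin})^\top RU=\hat K_{0[p]}(w-\hat K_{[p][p]})^{-1}.\tag{4.1}$$
So the overlaps and outliers are functionals of $\hat K$. Under (G), the matrix $B$ is independent of $\mathcal F:=\sigma(AU,y)$. The two terms of (3.5) are the contributions of $\mathcal F$ and of $B$ to the fluctuation of $\hat K$.

**Joint distribution via rotational invariance.** Given the overlaps, the part of $V$ orthogonal to the signals is uniformly oriented. We realize it as a small linear correction of a matrix with independent Gaussian rows. This produces the term $\sqrt\delta\,\sigma_\Psi N$.

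**Universality.** Changing $a_{ij}$ changes $D$ only within the plane spanned by $e_j$ and $a_i$, even though $y_i$ changes too. The projectors onto these $nd$ planes sum to an operator of norm about $n$. Together with delocalization, this bounds the sum of the pure $k$-th derivatives of each normalized statistic by $n^{(3-k)/2+\epsilon}$. The case $k=3$ gives part (i), and $k=4$ gives part (ii).

## 5. Discussion

**Eigenvectors at the edge.** Like the master theorem of [1], our results concern supercritical outliers. They do not cover eigenvalues that converge to $w_+$.

**Skewed designs and non-smooth links.** For designs with nonzero third moments, we prove the first-order limit and its rate, but we do not identify the fluctuation law. The comparison also uses the smoothness in (U). Discontinuous links are therefore covered only for Gaussian designs.

---

**Organization of the appendices.** Appendices A and B prove Theorem 3.1 under (G). Appendix C extends it to (U). Appendix D proves the consequences.

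## A. Eigenvalues and overlaps via the resolvent

### A.1. The deterministic equations

**Lemma A.1.** *The block $K_{[p][p]}(w)$ is diagonal, and each $K_{rr}(w)-w$ decreases strictly to $-\infty$ on $(w_+,\infty)$. It has a zero exactly when $\omega_r$ is supercritical, namely $w_*(\omega_r)$. At this zero,*
$$1-K'_{rr}=\rho(\omega_r)^{-2},\qquad K_{0r}=\bar c_r\beta(\omega_r).$$
*If $\omega$ is supercritical, so is every larger value in $(0,1]$. The functions in (3.1) are smooth in $(\omega,\delta)$, and $w_*'(\omega)=\rho^2\lambda_*/(\delta\omega)>0$. Finally, $C$ is positive definite.*

*Proof.* Conditioning on $\upsilon$ gives
$$\mathbb E[f(Y)g]=\mathbb E[f(Y)G]\,\bar c,\qquad\mathbb E[f(Y)gg^\top]=\mathbb Ef(Y)\,I_p+\mathbb E[f(Y)(G^2-1)]\,M.\tag{A.1}$$
Hence, with $\lambda=\lambda(w)$,
$$K_{[p][p]}(w)-w=\lambda\big(\mathbb E[F_\lambda(G^2-1)]M-\delta^{-1}I_p\big),\qquad K'(w)=-\frac{\Gamma(w,w)}{\psi'(\lambda)}.\tag{A.2}$$
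Also $\Gamma_{rr}(w,w)=\mathbb E[F_\lambda^2(\omega_rG^2+1-\omega_r)]>0$. These formulas give the claims about $K$.

At a zero, $\mathbb E[F_\lambda(G^2-1)]=1/(\delta\omega)>0$. So increasing $\omega$ moves the zero to the right, and the implicit function theorem gives smoothness and the formula for $w_*'$.

For the last claim, let $N_1,\dots,N_m$ be standard Gaussians independent of each other and of $(g,Y)$. Write $\rho_r=\rho(\omega_r)$ and $F_r=F_{\lambda_*(\omega_r)}$, and put
$$u_0=L/\nu,\qquad u_r=\delta F_r\big(\rho_rg_r+(1-\rho_r^2)^{1/2}N_r\big).$$
By (3.1), $\rho_r^2\mathbb E[F_r^2g_r^2]=(1-\rho_r^2)(1/\delta-\mathbb EF_r^2)$. With (A.1), this gives $C=\delta^{-1}\mathbb E[uu^\top]$. The $u_r$ are linearly independent in $L^2$, because $\rho_r<1$ and neither $F_r$ nor $L$ vanishes almost surely. ∎

### A.2. The edge of the bulk

We use Gordon's inequality [19] in the following form. Let $\mathsf X_{ab}$ and $\mathsf Y_{ab}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbb E\mathsf X_{ab}\mathsf X_{a'b'}\ge\mathbb E\mathsf Y_{ab}\mathsf Y_{a'b'}$, with equality when $a=a'$. Then, for continuous deterministic $f$,
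$$\mathbb P\big(\max_a\min_b(\mathsf X_{ab}+f_{ab})>t\big)\le\mathbb P\big(\max_a\min_b(\mathsf Y_{ab}+f_{ab})>t\big).$$

**Lemma A.2.** *Under (G), for every $w>w_+$, the probability that $\lambda_1(B^\top TB)>w$ is exponentially small in $n$.*

*Proof.* Choose $\lambda>\tau$ with $\psi(\lambda)<w$. Condition on $T$ and discard the indices with $z_i=0$. Split $u=(u_+,u_-)$ according to the sign of $z_i$. Then
$$\lambda_1(B^\top TB)=\max_{\|v\|=1,\,u_+}\ \min_{u_-}\Big\{2u^\top Bv-\sum_iu_i^2/z_i\Big\}.$$
The optimizers are $u_i=z_i(Bv)_i$. Outside an event of exponentially small probability, we may therefore restrict $u_\pm$ to balls of a large fixed radius.

Let $\xi_0,\xi,\xi'$ be independent standard Gaussians of the appropriate dimensions. Compare
$$u^\top Bv+\xi_0\|u\|/\sqrt n\qquad\text{with}\qquad\big(\|u\|\langle\xi,v\rangle+\langle\xi',u\rangle\big)/\sqrt n.$$
The first covariance minus the second is $(\|u\|\|u'\|-\langle u,u'\rangle)(1-\langle v,v'\rangle)/n$. It is nonnegative and vanishes when $v=v'$. Restricting to $\xi_0\ge0$, we see that the tail probability of the restricted max–min is at most twice that of the max–min built from the second process.

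In the latter, use $2\|u\|\|\xi\|/\sqrt n\le\|u\|^2/\lambda+\lambda\|\xi\|^2/n$ and optimize each $u_i$ separately. The minimizer lies in the ball when $\|\xi'\|\le2\sqrt n$. This gives the upper bound
$$\frac{\lambda\|\xi\|^2}n+\frac1n\sum_i\frac{\lambda z_i}{\lambda-z_i}(\xi_i')^2.$$
By Bernstein's inequality, it concentrates exponentially around $\psi(\lambda)<w$. ∎

### A.3. A central limit theorem for the Schur complement

Fix $w_+<w_1<w_0$, with $w_0$ below every $w_*(\omega_I)$. For a large constant $r_0$ and a small constant $\epsilon_0<w_0-w_1$, let
$$\mathcal K=\{w\in\mathbb C:{\rm dist}(w,[w_0,r_0])\le\epsilon_0\}\cup\{|w|=r_0\}.$$
By the inverse function theorem on the real axis and at infinity, $\lambda(w)$ extends analytically to a connected neighborhood of $\mathcal K\cup\{|w|\ge r_0\}$. There, $\psi'(\lambda(w))$ stays away from $0$, and $\lambda(w)$ stays away from $\{0\}\cup{\rm supp}\,Z$. The same holds for the finite-$n$ version $\lambda_n(w)$, which converges uniformly on $\mathcal K$.

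Let $\chi=\chi(B)\in[0,1]$ be a cutoff that is $O(1)$-Lipschitz in the Frobenius norm, chosen as follows for a large constant $C_0$:

- $\chi=1$ if $\|B\|\le C_0$ and $\lambda_1(B^\top TB)\le(w_++w_1)/2$;
- $\chi=0$ unless $\|B\|\le C_0+1$ and $\lambda_1(B^\top TB)\le w_1$.

We take $r_0$ large compared with $C_0$. Then $R_\perp$ is bounded near $\mathcal K$ on the support of $\chi$.

Write $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal F]$. By Lemma A.2 and Markov's inequality, w.o.p. the conditional probability that $\chi\ne1$ or $\nabla\chi\ne0$ is exponentially small. Also, w.o.p. the empirical law of the $z_i$ is within $n^{-1/4}$ of the law of $Z$ in Kolmogorov distance. We work on these two $\mathcal F$-measurable events, and absorb all terms containing $\nabla\chi$ into the errors.

For a matrix-valued function $J(B)$, put ${\rm div}J=\sum_{ij}(B_{ij}J_{ij}-n^{-1}\partial_{ij}J_{ij})$. Gaussian integration by parts reads
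$$\mathbb E'[f\,{\rm div}J]=n^{-1}\mathbb E'\langle J,\nabla f\rangle,\tag{A.3}$$
where the pairing is bilinear. Define
$$t(w)=n^{-1}\mathbb E'[\chi\,{\rm tr}R_\perp(w)],\qquad\hat\lambda=1/t,\qquad\Delta(w)=\mathcal G(w)-(\hat\lambda-T)^{-1}.$$

**Lemma A.3.** *Uniformly on $\mathcal K$,*
$$\hat\lambda-\lambda_n=-\frac{\lambda_n}{\psi_n'(\lambda_n)}\cdot\frac1n\sum_i\Big(\frac{z_i}{\lambda_n-z_i}-\mathbb EF_{\lambda_n}\Big)+O_\prec(n^{-1}).\tag{A.4}$$
*For $\mathcal F$-measurable $a,b\in\mathbb C^n$ of bounded norm, put $J_{ab}=\chi\hat\lambda(\hat\lambda-T)^{-1}a\,(R_\perp B^\top b)^\top$. Then, with the $L^2$ norm taken under $\mathbb E'$,*
$$\chi\,a^\top\Delta b={\rm div}J_{ab}+O_{L^2}(n^{-1}),\qquad\sup_{\mathcal K}|a^\top\Delta b|\prec n^{-1/2}.\tag{A.5}$$

*Proof.* We have $\partial_{ij}R_\perp=R_\perp(e_je_i^\top TB+B^\top Te_ie_j^\top)R_\perp$. Consequently,
$$\sum_{ij}\partial_{ij}\big(a_i(R_\perp B^\top b)_j\big)={\rm tr}R_\perp\cdot a^\top(I+T\mathcal G)b+a^\top TBR_\perp^2B^\top b.$$
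The gradient of $n^{-1}{\rm tr}R_\perp$ is $2TBR_\perp^2/n$, whose squared Frobenius norm is $O(1/n)$. The entries of $B$ have variance $1/n$, so the Poincaré inequality gives $\chi(n^{-1}{\rm tr}R_\perp-t)=O_{L^2}(1/n)$. Therefore
$${\rm div}\big(\chi\,a(R_\perp B^\top b)^\top\big)=\chi\big[a^\top(I-tT)\mathcal Gb-t\,a^\top b\big]+O_{L^2}(n^{-1}).\tag{A.6}$$
Take $a=b=e_i$ and apply $\mathbb E'$. This gives $(1-tz_i)\mathbb E'[\chi\mathcal G_{ii}]=t+O(1/n)$. Combine it with the identity $w\,{\rm tr}R_\perp=d-p+{\rm tr}(T\mathcal G)$. Wherever $\min_i|1-tz_i|$ is bounded below, we get
$$wt=\frac1{\delta_n}+\frac1n\sum_i\frac{z_it}{1-z_it}+O(n^{-1}).\tag{A.7}$$

We next identify the branch. The functions $t$ are analytic and locally bounded outside a fixed real interval ending at $w_1$, and $|t(w)|=O(1/|w|)$. Thus (A.7) holds at each sufficiently large fixed $w$. There, every subsequential limit solves $wt=1/\delta+\mathbb E[Zt/(1-Zt)]$. By contraction, the only solution of size $O(1/|w|)$ is $1/\lambda(w)$. Montel's theorem and the identity theorem now give $t\to1/\lambda$ uniformly near $\mathcal K$.

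Hence (A.7) holds on all of $\mathcal K$. It says that $\hat\psi(\hat\lambda)=w+O(1/n)$, where $\hat\psi$ is $\psi_n$ with the law of $Z$ replaced by the empirical law of the $z_i$. By Hoeffding's inequality, $\hat\psi-\psi_n$ and its derivative are $O_\prec(n^{-1/2})$, uniformly near $\lambda(\mathcal K)$. Since $\psi_n'$ stays away from zero, Taylor expansion gives (A.4).

Replacing $a$ by $(I-tT)^{-1}a$ in (A.6) proves the first part of (A.5). So $\chi\,a^\top\Delta b$ has conditional mean $O(1/n)$, and it is $O(1)$-Lipschitz in $B$. Gaussian concentration and a net in $w$ prove the second part. ∎

**Proposition A.4.** *Under (G), $\sup_{\mathcal K}\|\hat K-K_n\|=O_{\mathbb P}(n^{-1/2+\epsilon})$ for every $\epsilon>0$. This bound improves to $O_\prec(n^{-1/2})$ for the $[p]\times[p]$ block, and for the whole matrix if $L$ has all moments.*

*Moreover, let $\mu$ be a finite measure on $\mathcal K$, and let $\varphi_n\to\varphi$ uniformly, where these are bounded deterministic matrix functions. Then*
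$$\sqrt n\int{\rm tr}\big[\varphi_n(\hat K-K_n)\big]d\mu\Rightarrow\int{\rm tr}[\varphi\,\Xi]\,d\mu,\tag{A.8}$$
*jointly for finitely many such integrals. Here $\Xi$ is continued analytically to $\mathcal K$.*

*Proof.* Let $\kappa_i$ be the matrix $\kappa$ of (3.4) evaluated on the $i$-th sample. Then
$$\hat K=\frac1n\sum_i\kappa_i(\hat\lambda)+H^\top\Delta H.\tag{A.9}$$

*The first term.* Near $\lambda(\mathcal K)$, the matrix $\kappa$ and its first two derivatives are bounded by a constant times $L^2+\|g\|^2$. The square of this envelope is uniformly integrable, because $\mathbb EL^4<\infty$ and the marginal laws of $L$ and $g$ do not depend on $n$. By Cauchy's formula, the empirical averages of $\kappa$ and $\kappa'$ are uniformly within $O_{\mathbb P}(n^{-1/2})$ of their means. The bound is $O_\prec(n^{-1/2})$ for entries having all moments.

Expand at $\lambda_n$, and use (A.4) and $\mathbb E\kappa'=\psi'K'$. This gives
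$$\frac1n\sum_i\kappa_i(\hat\lambda)-K_n=\frac1n\sum_i(\iota_{i,n}-\mathbb E\iota_{i,n})+o_{\mathbb P}(n^{-1/2}),$$
where $\iota_{i,n}$ is the finite-$n$ version of $\iota$ on the $i$-th sample. Lindeberg's CLT yields the first term of (3.5). The stated uniform bounds follow from the same expansion and (A.5). Indeed, the columns of $H$ have norm $O_{\mathbb P}(1)$, and norm $O_\prec(1)$ when their entries have all moments.

*The second term.* Let $\xi$ be a real-valued linear combination of integrals of entries of $\sqrt n\,\chi H^\top\Delta H$. Since $\mathcal K$ is symmetric under conjugation, this includes real and imaginary parts. We may assume that $\|H\|$ is bounded. By (A.5), $\xi=\sqrt n\,{\rm div}J+o_{L^2}(1)$, where $J$ is the corresponding combination of the $J_{ab}$.

Put $f(x)=\mathbb E'e^{{\rm i}x\xi}$. By (A.3),
$$f'(x)=-x\,\mathbb E'\big[\langle J,n^{-1/2}\nabla\xi\rangle e^{{\rm i}x\xi}\big]+o(1).\tag{A.10}$$
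To compute the pairing, let a tilde denote evaluation at $\tilde w$. Then
$$\nabla(a'^\top\tilde{\mathcal G}b')=(I+T\tilde{\mathcal G})a'\,(\tilde R_\perp B^\top b')^\top+(a'\leftrightarrow b').$$
By the resolvent identity, its pairing with $J_{ab}(w)$ is
$$\chi\,\big[a^\top\hat\lambda(\hat\lambda-T)^{-1}(I+T\tilde{\mathcal G})a'\big]\,\frac{b^\top(\mathcal G-\tilde{\mathcal G})b'}{\tilde w-w}+(a'\leftrightarrow b').$$
This expression is uniformly bounded. Let $a,b,a',b'$ be the columns $r,s,u,v$ of $H$. By (A.5) and the law of large numbers, it converges in probability to
$$\lambda\tilde\lambda\,\frac{\tilde\lambda-\lambda}{\tilde w-w}\big(\Gamma_{ru}\Gamma_{sv}+\Gamma_{rv}\Gamma_{su}\big).$$
For $w=\tilde w$, use Cauchy's formula to pass to the derivative.

By bounded convergence, the pairing in (A.10) tends to the constant $\sigma^2$ prescribed by the second term of (3.5). Thus $f'(x)=-\sigma^2xf(x)+o_{\mathbb P}(1)$ locally uniformly, and $f(x)\to e^{-\sigma^2x^2/2}$ in probability. This is a CLT conditional on $\mathcal F$. The first term of (A.9) is $\mathcal F$-measurable, so the two limits are independent. ∎

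### A.4. Outliers and overlaps

Let $\mathcal O=(w_+,\infty)\setminus\{w_*(\omega_r):r\le m\}$ and fix $w\in\mathcal O$. We may choose $\mathcal K$ to contain $w$. When $\lambda_1(B^\top TB)<w$, the matrices $D-w$ and $\hat K_{[p][p]}(w)-w$ have the same number of positive eigenvalues, by the inertia formula for Schur complements. Lemma A.1 and Proposition A.4 therefore give
$$\#\{r:\lambda_r(D)>w\}=\#\{r\le m:w_*(\omega_r)>w\}\quad\text{w.o.p.}\tag{A.11}$$

Write $\oint_I$ for $(2\pi{\rm i})^{-1}$ times the integral over a small circle around $w_*(\omega_I)$. By (A.11), $\Pi_I=\oint_IR\,dw$ w.o.p. Put $\hat S=(w-\hat K_{[p][p]})^{-1}$ and $\hat N_I=\oint_I\hat S_{II}\,dw$. Then (4.1) gives
$$\begin{aligned}\hat P_{[p]I}&=\Big(\oint_I\hat S_{[p]I}\,dw\Big)\hat N_I^{-1/2},\qquad(\hat x^{\rm lin})^\top V_I=\Big(\oint_I\hat K_{0[p]}\hat S_{[p]I}\,dw\Big)\hat N_I^{-1/2},\\\hat\Lambda_I&=\hat N_I^{-1/2}\Big(\oint_Iw\hat S_{II}\,dw\Big)\hat N_I^{-1/2}.\end{aligned}\tag{A.12}$$
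Expanding $\hat K$ at infinity also gives
$$\hat b=\frac1{2\pi{\rm i}}\int_{|w|=r_0}\hat K_{[p]0}\frac{dw}w,\qquad\|\hat x^{\rm lin}\|^2=\|\hat b\|^2+\frac1{2\pi{\rm i}}\int_{|w|=r_0}\hat K_{00}\,dw.\tag{A.13}$$

So $(\hat P,\hat C,(\hat\Lambda_I))$ is a functional of $\hat K$ that is twice continuously differentiable, in the supremum norm, near $K$. Its value at $K_n$ is $(P_n,C_n,(\Lambda_{I,n}))$. To see this, diagonalize each block of $M_n$ and take residues using Lemma A.1.

Proposition A.4 now gives the bounds on these quantities in Theorem 3.1(i), and the same bounds for $\hat N_I$ and $\|\hat x^{\rm lin}\|^2$. For part (ii), the quadratic Taylor remainder is $o_{\mathbb P}(n^{-1/2})$, and the linear term has the form (A.8). It remains to compute the differential at $K$ in the direction $\Xi$.

The differential of $S=(w-K_{[p][p]})^{-1}$ is $S\,\Xi_{[p][p]}S$. Near $w_*=w_*(\omega_I)$, Lemma A.1 and (A.2) give
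$$S_{II}=\frac{\rho^2}{w-w_*}+\frac{\rho^4}2K_{II}''(w_*)+O(w-w_*),\qquad S_{ss}(w_*)=\frac\delta{\lambda(1-\omega_s/\omega_I)}\quad(s\notin I).$$
Here $K_{II}$ is a multiple of the identity, and $\hat N_I$ has limit $\rho^2$ times the identity. Taking residues gives the following differentials:

| Integral | Differential |
|---|---|
| $\oint_IS_{II}\,dw$ | $\dot N_I:=\rho^4\Xi'_{II}+\rho^6K''_{II}\Xi_{II}$ |
| $\oint_I(w-w_*)S_{II}\,dw$ | $\rho^4\Xi_{II}$ |
| $\oint_IS_{sI}\,dw$, $s\notin I$ | $\rho^2S_{ss}\Xi_{sI}$ |
| $\oint_IK_{0[p]}S_{[p]I}\,dw$ | $\rho^2\Xi_{0I}+\rho^4K'_{0I}\Xi_{II}+K_{0I}\dot N_I+\rho^2\sum_{s\in[p]\setminus I}K_{0s}S_{ss}\Xi_{sI}$ |

The differential of $\hat N_I^{-1/2}$ is $-\dot N_I/(2\rho^3)$. Substitution in (A.12) gives (3.6), where $\dot\eta_I$ corresponds to $(\hat x^{\rm lin})^\top V_I$. Then (A.13) gives (3.7). This proves the assertions about $\hat P,\hat C,\hat\Lambda_I$ under (G).

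## B. Joint distribution via rotational invariance

Let $O$ be an orthogonal matrix with $OU=U$. Replacing $A$ by $AO$ preserves its law and the responses. It maps $V$ to $O^\top V$ and leaves $\hat P,\hat C,\hat\Lambda_I$ unchanged. So, conditionally on these matrices, $(V-U\hat P)\hat C^{-1/2}$ is a uniform orthonormal frame orthogonal to $U$. The matrix $\hat C$ is invertible with probability tending to one, and w.o.p. in the setting of part (i).

Let $W_1,\dots,W_d$ be i.i.d. $\mathcal N(0,C_n)$ and independent of the data. Let $V^\circ$ have rows $d^{-1/2}(P_n^\top X_j+W_j)^\top$. Put $P^\circ=U^\top V^\circ$ and $C^\circ=V^{\circ\top}V^\circ-P^{\circ\top}P^\circ$. Then
$$P^\circ-P_n=\frac1d\sum_jX_jW_j^\top,\qquad C^\circ=\frac1d\sum_jW_jW_j^\top+O_\prec(n^{-1}).\tag{B.1}$$
The frame $(V^\circ-UP^\circ)(C^\circ)^{-1/2}$ is also uniform. Without changing the joint law of $V$ and the $\hat\Lambda_I$, we may therefore take
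$$V=U\hat P+(V^\circ-UP^\circ)(C^\circ)^{-1/2}\hat C^{1/2}.$$
In terms of rows,
$$\sqrt d\,V^\top e_j=\tilde P^\top X_j+EW_j,\qquad E=\hat C^{1/2}(C^\circ)^{-1/2},\qquad\tilde P=\hat P-(P^\circ-P_n)E^\top.$$
Let $\Psi^\circ=d^{-1}\sum_j\Psi(X_j^*,P_n^\top X_j+W_j)$. This is an average of independent variables, with mean $\Phi_n(P_n,C_n)$.

**Proof of Theorem 3.1(i) under (G).** By Appendix A and (B.1), $\|\tilde P-P_n\|+\|E-I\|\prec n^{-1/2}$. By (A3), $\max_j\|X_j\|\prec1$. The pseudo-Lipschitz bound then gives $|\hat\Psi-\Psi^\circ|\prec n^{-1/2}$. The Marcinkiewicz–Zygmund inequality gives $|\Psi^\circ-\Phi_n(P_n,C_n)|\prec n^{-1/2}$.

For the Wasserstein convergence, note that $\Phi_n(P_n,C_n)\to\Phi(P,C)$. Apply the Borel–Cantelli lemma to a countable convergence-determining family of smooth functions and to the even powers of the norm. ∎

**Proof of Theorem 3.1(ii) under (G).** Now $\tilde P-P_n$ and $E-I$ are $O_{\mathbb P}(n^{-1/2})$. Since $EC^\circ E^\top=\hat C$,
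$$\tilde P-P_n=\hat P-P^\circ+o_{\mathbb P}(n^{-1/2}),\qquad EC_nE^\top-C_n=\hat C-C^\circ+o_{\mathbb P}(n^{-1/2}).\tag{B.2}$$
For deterministic $(P',E')$ in a compact neighborhood of $(P,I)$, let
$$\mathbb G_n(P',E')=\sqrt d\,\Big(\frac1d\sum_j\Psi(X_j^*,P'^\top X_j+E'W_j)-\Phi_n(P',E'C_nE'^\top)\Big).$$
By the pseudo-Lipschitz bound, (A3) and the Marcinkiewicz–Zygmund inequality, the $L^{s}$ norm of an increment of $\mathbb G_n$ is at most a constant times the distance between its arguments. This holds for every $s<\infty$, uniformly in $n$. Kolmogorov's criterion makes $\mathbb G_n$ asymptotically equicontinuous. Hence $\mathbb G_n(\tilde P,E)-\mathbb G_n(P_n,I)\to0$ in probability.

Since $C$ is positive definite, we can differentiate the Gaussian density in $\Phi_n$. This shows that $\Phi_n$ has uniformly bounded second derivatives near $(P,C)$, and that its differential at $(P_n,C_n)$ tends to $d\Phi$. With (B.2), we obtain
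$$\hat\Psi-\Phi_n(P_n,C_n)=d\Phi(\hat P-P_n,\hat C-C_n)+\Big[\Psi^\circ-\Phi_n(P_n,C_n)-d\Phi(P^\circ-P_n,C^\circ-C_n)\Big]+o_{\mathbb P}(n^{-1/2}).$$
The bracket depends only on the $W_j$, so it is independent of $(\hat P,\hat C,(\hat\Lambda_I))$. By (B.1), up to $O_\prec(1/n)$, it is the centered average of the independent variables
$$\Psi(X_j^*,P_n^\top X_j+W_j)-d\Phi(X_jW_j^\top,W_jW_j^\top).$$
By (A3) and Lyapunov's CLT, $\sqrt n$ times the bracket converges to $\mathcal N(0,\delta\sigma_\Psi^2)$. ∎

## C. Universality via entrywise comparison

Assume (U). For $\theta\in[0,1]$, let $A^\theta$ have independent entries whose laws are $\theta\,{\rm Law}(a_{ij})+(1-\theta)\mathcal N(0,1)$. All estimates below are uniform in $\theta,i,j$, and objects without an argument $t$ are computed from $A^\theta$.

Choose $t_n=n^{o(1)}$ such that all entries are bounded by $t_n$ w.o.p. We use three standard consequences of the moment bounds. First, $\|A^\theta\|\prec\sqrt n$, by truncation and the matrix Bernstein inequality. Second, $\|a_i\|^2\ge d/2$ w.o.p. Third, a linear form in the entries, with coefficients independent of those entries, is $O_\prec$ of the Euclidean norm of its coefficients.

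### C.1. Changing one entry

Fix $(i,j)$. Let $A(t)$ be $A^\theta$ with that entry replaced by $t$, and recompute $y_i$ using the same $\upsilon_i$ and $\varepsilon_i$. Write $\partial=d/dt$. Suprema in $t$ are over $|t|\le t_n$.

**Lemma C.1.** *Suppose that the first $k-1$ moments of the entries agree with those of $\mathcal N(0,1)$. Let $f$ be bounded by a power of $n$. Suppose that, on an event $\Omega$ holding w.o.p., each map $t\mapsto f(A(t))$ is $C^k$ on $|t|\le t_n$, with derivatives bounded by a power of $n$. Then, for every $s$,*
$$\Big|\frac d{d\theta}\mathbb Ef(A^\theta)\Big|\le O(1)\,\mathbb E\Big[1_\Omega\sum_{ij}\sup_t|\partial^kf(A(t))|\Big]+O(n^{-s}).$$

*Proof.* The derivative equals $\sum_{ij}\mathbb E[f(A(\xi_{ij}))-f(A(\xi_{ij}'))]$, where $\xi_{ij}$ and $\xi'_{ij}$ are fresh draws from the two laws. Restrict to $\Omega$ and to $|\xi_{ij}|,|\xi'_{ij}|\le t_n$, at a cost $O(n^{-s})$. Expand at $t=0$. The Taylor coefficients and $\Omega$ are independent of the fresh draws. So the terms of order below $k$ cancel up to $O(n^{-s})$, and only the remainder is left. ∎

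Let $\mathsf P=\mathsf P_{ij}$ be the projector onto ${\rm span}\{e_j,a_i\}$. It does not depend on $t$. The two spanning vectors are nearly orthogonal w.o.p., so $\mathsf P_{ij}$ is at most a constant times $e_je_j^\top+a_ia_i^\top/d$ in the semidefinite order. Summing gives
$$\Big\|\sum_{ij}\mathsf P_{ij}\Big\|\prec n.\tag{C.1}$$

Each derivative of $\mathcal T(y_i)$ or $\mathcal L(y_i)$ brings a factor $x^*_{\upsilon_i,j}\prec n^{-1/2}$. A derivative of $a_i$ replaces a vector of norm $O_\prec(\sqrt n)$ by $e_j$. Thus, for $1\le k\le4$ and uniformly in $t$,
$$\partial^kD=\mathsf P(\partial^kD)\mathsf P,\quad\|\partial^kD\|\prec n^{-k/2},\qquad\partial^k\hat x^{\rm lin}=\mathsf P\,\partial^k\hat x^{\rm lin},\quad\|\partial^k\hat x^{\rm lin}\|\prec n^{-(k+1)/2}.\tag{C.2}$$
In particular, $\|D(t)-D\|\prec n^{-1/2}$.

### C.2. Spectral gaps and delocalization

**Lemma C.2.** *The eigenvalue count (A.11) holds for $A^\theta$.*

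*Proof.* Take compact intervals $\mathcal J\subset\mathcal J'\subset\mathcal J''\subset\mathcal O$, each in the interior of the next. Let $\mathsf N(\mathcal J)$ be the number of eigenvalues of $D$ in $\mathcal J$. Choose $f\in C^\infty$ with $1_{\mathcal J}\le f\le1_{\mathcal J'}$.

Let $(\mu_b,u_b)$ be the eigenpairs of $D(t)$. By the Daleckii–Krein formula, $\partial^3{\rm tr}f(D(t))$ is a linear combination of sums
$$\sum_{b_1,\dots,b_s}f'[\mu_{b_1},\dots,\mu_{b_s}]\prod_{r=1}^s\langle u_{b_r},(\partial^{k_r}D)u_{b_{r+1}}\rangle,\qquad k_r\ge1,\quad\sum_rk_r=3,\quad b_{s+1}=b_1.$$
The divided difference of $f'$ is bounded, and it vanishes unless some $\mu_{b_r}$ lies in $\mathcal J'$. By (C.2), the product is $O_\prec(n^{-3/2})\prod_r\|\mathsf Pu_{b_r}\|^2$. Since $\sum_b\|\mathsf Pu_b\|^2=2$, we get
$$|\partial^3{\rm tr}f(D(t))|\prec n^{-3/2}\|\mathsf P1_{\mathcal J'}(D(t))\|_F^2.$$

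If $\mu_b\in\mathcal J'$, then $\|(D-\mu_b)u_b\|\prec n^{-1/2}$ implies $\|1_{\mathbb R\setminus\mathcal J''}(D)u_b\|\prec n^{-1/2}$. By Weyl's inequality, there are at most $\mathsf N(\mathcal J'')$ such indices $b$. Hence
$$\|\mathsf P1_{\mathcal J'}(D(t))\|_F^2\prec\|\mathsf P1_{\mathcal J''}(D)\|_F^2+\mathsf N(\mathcal J'')/n.$$
Summing with (C.1) gives $\sum_{ij}\sup_t|\partial^3{\rm tr}f(D(t))|\prec n^{-1/2}\mathsf N(\mathcal J'')$.

At $\theta=0$, (A.11) shows that $\mathsf N(\mathcal J')=0$ w.o.p. So Lemma C.1 gives, for every $s$,
$$\sup_\theta\mathbb E\mathsf N(\mathcal J)\le n^{-1/3}\sup_\theta\mathbb E\mathsf N(\mathcal J'')+O(n^{-s}).$$
Iterate along a finite nested family of intervals, starting from $\mathsf N\le d$. It follows that every compact interval in $\mathcal O$ is free of eigenvalues w.o.p.

Finally, fix $w\in\mathcal O$. Since $\|D(t)-D\|\prec n^{-1/2}$, the indicator of the equality in (A.11) is w.o.p. constant in $t$. By Lemma C.1, its expectation differs from the Gaussian one by $O(n^{-s})$. ∎

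**Lemma C.3.** *We have $\|\hat x^{\rm lin}\|_\infty\prec n^{-1/2}$. On the circles around the outliers, $\|R\|=O(1)$ w.o.p. and $\|\mathsf P_{ij}RU\|\prec n^{-1/2}$. These bounds also hold for $A(t)$, uniformly in $t$.*

*Proof.* The bound on $R$ is Lemma C.2. For the bound on $\mathsf P_{ij}RU$, it suffices to show $\|U^\top Ra_i\|\prec1$ and $\|U^\top Re_j\|\prec n^{-1/2}$ at fixed $w$. A net then gives uniformity in $w$, and (C.2) extends all bounds to $A(t)$.

Let $R^{(i)}$ be the resolvent of $D-z_ia_ia_i^\top/n$. Lemma C.2, applied to the model with $n-1$ samples, bounds $R^{(i)}$ w.o.p. This matrix is independent of $a_i$. So the resolvent identity gives
$$U^\top Ra_i=U^\top R^{(i)}a_i\,\big(1+z_ia_i^\top Ra_i/n\big)=O_\prec(1).$$

For the second bound, delete coordinate $j$ from the covariates and the signals, and renormalize the signals. Let $y_i'$ be the resulting responses. They are independent of column $j$ of the design. The arguments of $q$ change by $O_\prec(n^{-1/2})$, and by (U) so do $\mathcal T(y_i)$ and $\mathcal L(y_i)$.

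Put $T'={\rm diag}(\mathcal T(y_i'))$ and $D'=(A^\theta)^\top T'A^\theta/n$, with resolvent $R'$. Then $\|R-R'\|\prec n^{-1/2}$. Deleting row and column $j$ of $D'$ gives the spectral matrix of a model in dimension $d-1$. That model satisfies our assumptions with the same limits. By Lemma C.2, its resolvent $R^{[j]}$ is bounded w.o.p. Block inversion gives
$$e_j^\top R'U=R'_{jj}\Big(e_j^\top U+\frac1n(A^\theta e_j)^\top T'A^\theta_{-j}R^{[j]}U_{-j}\Big),$$
where the subscript $-j$ deletes coordinate $j$. The first term in parentheses is $O_\prec(n^{-1/2})$ by (A3). The second is a linear form in column $j$, with independent coefficients of norm $O_\prec(n^{-1/2})$. This proves the second bound.

In the same way, $\hat x^{\rm lin}_j=n^{-1}\sum_i\mathcal L(y_i')a_{ij}+O_\prec(n^{-1/2})=O_\prec(n^{-1/2})$. ∎

### C.3. Derivatives of the statistics

Let $\mathsf Y=[\hat x^{\rm lin},(\Pi_IU_I)_I,(D\Pi_IU_I)_I]$, with rows $\mathsf Y_l$, and let $\Sigma=\mathsf Y^\top\mathsf Y$. Call a statistic *regular* if, up to an additive deterministic constant, it has the form
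$$\mathsf S=d^{-1/2}\sum_{l=1}^d\Psi_l(\sqrt d\,\mathsf Y_l,\Sigma).$$
Here the $\Psi_l$ are deterministic $C^4$ functions. Their derivatives up to order four must be bounded by $n^{o(1)}$ times a fixed polynomial in the norm of the argument.

**Lemma C.4.** *For each regular statistic, there are random variables $\zeta_{ij}\ge1$ such that*
$$\zeta_{ij}\prec\sqrt n,\qquad\sum_{ij}\zeta_{ij}\prec n^2,\qquad\sup_t|\partial^k\mathsf S|\prec n^{-(k+1)/2}\zeta_{ij}\quad(1\le k\le4).$$

*Proof.* Apart from $\hat x^{\rm lin}$, the columns of $\mathsf Y$ are contour integrals of columns of $RU$ and $wRU$. Lemma C.3 therefore gives $\sqrt d\,\|\mathsf Y_l\|\prec1$.

The derivative $\partial^k(RU)$ is a sum of products $R(\partial^{k_1}D)R\cdots(\partial^{k_s}D)RU$ with $\sum_rk_r=k$. By (C.2) and Lemma C.3,
$$\partial^k(RU)=R\,\mathsf PE_k,\qquad\|E_k\|\prec n^{-k/2}\|\mathsf PRU\|\prec n^{-(k+1)/2}.\tag{C.3}$$
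Hence $\|\partial^k\mathsf Y\|_F\prec n^{-(k+1)/2}$.

First differentiate with $\Sigma$ held fixed. A term of the chain rule containing $s\ge2$ derivatives of $\Psi_l$ is bounded, up to a factor $O_\prec(1)$, by
$$d^{(s-1)/2}\sum_l\prod_{r=1}^s\|\partial^{k_r}\mathsf Y_l\|\le d^{(s-1)/2}\prod_{r=1}^s\|\partial^{k_r}\mathsf Y\|_F\prec n^{-(k+1)/2}.$$
The remaining term is $\langle\mathsf G(t),\partial^k\mathsf Y\rangle$, where row $l$ of $\mathsf G$ is the gradient of $\Psi_l$ in its first argument. Note that $\|\mathsf G\|_F\prec\sqrt n$. With everything evaluated at $A^\theta$, define
$$\zeta_{ij}=1+\|\mathsf P_{ij}\mathsf G\|_F+\int\|\mathsf P_{ij}R(w)\mathsf G\|_F\,|dw|,$$
where the integral runs over the circles around the outliers. Then $\zeta_{ij}\prec\sqrt n$. By (C.1), $\sum_{ij}\zeta_{ij}\le\sum_{ij}\zeta_{ij}^2\prec n^2$.

Both $\|R(t)-R\|$ and $\|\mathsf G(t)-\mathsf G\|_F$ are $O_\prec(n^{-1/2})$. So evaluating $\zeta_{ij}$ at $A(t)$ changes it by only $O_\prec(1)$. Since $R$ is symmetric, (C.2) and (C.3) give
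$$|\langle\mathsf G(t),\partial^k\mathsf Y\rangle|\prec n^{-(k+1)/2}\zeta_{ij}.$$
This proves the bound with $\Sigma$ held fixed.

The entries of $\sqrt d\,\Sigma$ are themselves regular statistics, with quadratic $\Psi_l$ that do not involve the second argument. Add their variables $\zeta_{ij}$ to ours. Then $\|\partial^k\Sigma\|\prec n^{-k/2}\zeta_{ij}/n$.

Each remaining term of the chain rule contains at least one such derivative of $\Sigma$. These derivatives multiply a partial derivative of $\mathsf S$ that has some order $k_0\ge0$ in $t$ and is $O_\prec(n^{(1-k_0)/2})$. The orders in $t$ sum to $k$, and $\zeta_{ij}/n\prec1$. So the term is $O_\prec(n^{(1-k)/2}\zeta_{ij}/n)$, as required. ∎

Let $f$ be a $C^4$ function of finitely many regular statistics, with bounded derivatives. Apply the chain rule and Lemma C.4, using $\zeta_{ij}/\sqrt n\prec1$ in all factors but one. This gives
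$$\sum_{ij}\sup_t|\partial^kf(\mathsf S)|\prec n^{-(k+1)/2}\sum_{ij}\zeta_{ij}\prec n^{(3-k)/2},\qquad1\le k\le4.\tag{C.4}$$

### C.4. Proof of Theorem 3.1 under (U)

**Transfer of bounds.** Let $\mathsf S$ be regular, and suppose that $\mathsf S\prec1$ at $\theta=0$. We show that $\mathsf S\prec1$ for all $\theta$.

Fix $\epsilon>0$. For integers $r\ge1$, put $\pi_r=\sup_\theta\mathbb P(|\mathsf S|>rn^\epsilon)$. Choose a $C^\infty$ function $f:\mathbb R\to[0,1]$ with $f(x)=0$ for $|x|\le r+1/2$ and $f(x)=1$ for $|x|\ge r+1$. We apply Lemma C.1 with $k=3$ to $f(n^{-\epsilon}\mathsf S)$.

The bound (C.4) gains a factor $n^{-\epsilon}$. Also, $|\mathsf S(t)-\mathsf S|\prec n^{-1/2}$ by Lemma C.4. So w.o.p. the derivatives vanish unless $|\mathsf S|>rn^\epsilon$. Therefore, for every $s$,
$$\pi_{r+1}\le n^{-\epsilon/2}\pi_r+O(n^{-s}).$$
Finitely many iterations give any required polynomial bound on the probability. Since $\epsilon$ is arbitrary, $\mathsf S\prec1$.

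**Part (i).** Apply this transfer first to $\sqrt d$ times the centered entries of $\|\hat x^{\rm lin}\|^2$ and $\hat N_I=U_I^\top\Pi_IU_I$, which are blocks of $\Sigma$. The Gaussian bounds were proved in Section A.4. So these blocks are w.o.p. close to their positive definite limits, for every $\theta$.

We may therefore replace the inverse square roots in (3.2) by compactly supported $C^\infty$ functions that agree with them near those limits. This changes nothing w.o.p. After the replacement, $\sqrt d\,\hat\Psi$ and the entries of $\sqrt d\,\hat P$, $\sqrt d\,\hat Q$ and $\sqrt d\,\hat\Lambda_I$ are regular statistics. Here we use $\max_l\|X_l\|=n^{o(1)}$ and the smoothness of $\Psi$.

The Gaussian bounds of Appendices A and B now transfer to $\theta=1$. Wasserstein convergence follows as in Appendix B.

**Part (ii).** If the third moments vanish, Lemma C.1 applies with $k=4$. Let $\mathsf S$ be the vector of the regular statistics just listed, centered at their finite-$n$ predictions. By (C.4), for every compactly supported $C^\infty$ function $f$ and every $\epsilon>0$,
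$$\big|\mathbb Ef(\mathsf S(A^1))-\mathbb Ef(\mathsf S(A^0))\big|=O(n^{-1/2+\epsilon}).$$
So $\mathsf S$ has the same limit law as under the Gaussian design. The statement for $\hat C=\hat Q-\hat P^\top\hat P$ follows by the delta method. ∎

## D. Proofs of the consequences

**Proof of Corollary 3.4.** The limit is $\rho^2\Xi_{rr}(w_*)$. Lemma A.1 and (A.2) give $-K'_{rr}=\Gamma_{rr}/\psi'=(1-\rho^2)/\rho^2$. Hence
$$\rho^2\iota_{rr}=\lambda_*F(\rho^2g_r^2+1-\rho^2).$$
The second term of (3.5) contributes $2\rho^4\lambda_*^2\Gamma_{rr}^2/\psi'=2\lambda_*^2(1-\rho^2)^2\psi'$. ∎

**Proof of Theorem 3.5.** The matrix $\hat O$ diagonalizes $\hat\Lambda_I$. Let $\bar\omega_n={\rm tr}(M_n)_{II}/|I|$. Expand $w_{*,n}$ at $\bar\omega_n$ using Lemma A.1, and apply Theorem 3.1(ii). This gives
$$\sqrt n\big(\hat\Lambda_I-w_{*,n}(\bar\omega_n)\big)\Rightarrow\rho^2\,\Xi_{II}+w_*'(\omega_I)\Theta,$$
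which is $\rho^2$ times (3.8).

The block $\Gamma_{II}(w_*,w_*)$ is a positive multiple of the identity. So the second term of (3.5) adds an independent, nondegenerate matrix from the Gaussian orthogonal ensemble to $\Xi_{II}$. Consequently, (3.8) has distinct eigenvalues almost surely. At such matrices, the ordered eigenvectors are continuous up to sign. The continuous mapping theorem finishes the proof. ∎

**Proof of Corollary 3.6.** Let $\varrho_n=\langle x_1^*,x_2^*\rangle$, let $\Sigma_*$ be the Gram matrix of the signals, and take $U=[x_1^*,x_2^*]\Sigma_*^{-1/2}$. The frame $U$ is uniform and independent of $\varrho_n$, and $\sqrt n\varrho_n\Rightarrow\mathcal N(0,\delta)$. We may thus realize the signals so that, almost surely, (A3) holds and $\sqrt n\varrho_n\to\varrho$, where $\varrho\sim\mathcal N(0,\delta)$.

Condition on the signals. Then $c_{k,n}=\Sigma_*^{1/2}e_k\to e_k$, there is one cluster $I=\{1,2\}$, and
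$$M_n=\begin{pmatrix}\alpha_n&\varrho_n/2\\\varrho_n/2&1-\alpha_n\end{pmatrix}+O(\varrho_n^2).$$
By Theorem 3.1, $[x_1^*,x_2^*]^\top V_I\to\rho I_2$ in probability. It remains to find the limit of $\hat O$.

Suppose that $\gamma<\infty$. Theorem 3.5 applies with $\Theta_{11}=-\Theta_{22}=\gamma$ and $\Theta_{12}=\varrho/2$. After division by $\lambda_*$, the traceless part of (3.8) is $\begin{pmatrix}\xi_1&\xi_2\\\xi_2&-\xi_1\end{pmatrix}$, where
$$\xi_1=\frac{2\gamma}\delta+\frac{\Xi_{11}-\Xi_{22}}{2\lambda_*},\qquad\xi_2=\frac\varrho\delta+\frac{\Xi_{12}}{\lambda_*}.$$
There are three independent contributions to the covariance of $(\xi_1,\xi_2)$.

- The first term of (3.5) gives the covariance of $F(g_1^2-g_2^2)/2$ and $Fg_1g_2$. Conditioning on $\upsilon$ shows that these are centered and uncorrelated. Their variances are $\mathbb E[F^2(G^4-2G^2+3)]/4$ and $\mathbb E[F^2G^2]$.
- The second term adds $\Gamma_{11}^2/\psi'=\sigma_0^2$ to each variance, and nothing to the covariance.
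- Averaging over $\varrho$ adds $1/\delta$ to the variance of $\xi_2$.

Thus $(\xi_1,\xi_2)$ has the law of $(2\gamma/\delta+\sigma_1N_1,\sigma_2N_2)$. The top eigenvector of the traceless matrix has angle $\frac12\arg(\xi_1+{\rm i}\xi_2)$, which proves the claim.

If $\gamma=\infty$, the same expansion shows that the traceless part of $\hat\Lambda_I$ is
$$w_*'(1/2)\,(\alpha_n-1/2)\big({\rm diag}(1,-1)+o_{\mathbb P}(1)\big).$$
Since $w_*'(1/2)>0$, the matrix $\hat O$ tends to the identity in probability, up to the signs of its columns. ∎
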